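# Removing the Error Floor of Mean Field Estimators for Excitatory Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of excitatory point processes describe how events such as infections trigger further events. Choosing an intervention on such a network requires the expected number of events it leads to. Song et al. (2024) estimate this cost with one deterministic mean field pass. On $N$ nodes and horizon $t$ they bound the error by $CN(t+1)$, which is the order of the cost itself. We construct a deterministic refinement with error $CN(t+1)/B$, for arbitrarily large $B$. It needs only Lipschitz dynamics, bounded intensities, and a spectral radius condition that holds whenever the earlier bound is nontrivial. Degrees are unrestricted, and no edge has to be weak. For fixed $B$ the refinement uses $O(\log^2N)$ passes, and the same scenarios serve for every intervention. For bounded analytic dynamics, we reach error $\varepsilon N(t+1)$ in time polynomial in $1/\varepsilon$ and nearly linear in the size of the network. We also sharpen the bound for the original estimator, and show that polynomial time for all Lipschitz dynamics would derandomize Boolean formulas.

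## 1 Introduction

An infection in one city raises the infection rate in the cities linked to it, and a queue in one lane spills into the next. A planner who may close links has to compare many plans by their expected event counts. Mean field estimators suit this task because they replace every random count by its intensity, which gives a deterministic and differentiable objective.

The price is a bias. The bound of Song et al. (2024, Theorem 1) allows a constant error at every node and time step. Sharper bounds are known for related models (Allmeier & Gast, 2022; Keliger & Ráth, 2024; Khabou et al., 2026), but they vanish only as the individual interactions become weak. On a given network they leave an *error floor* that more computation does not lower. Exact computation on local neighborhoods has no floor, but its cost grows exponentially with the degrees.

In this paper, we remove the floor without restricting the degrees. The main step is to show that ordinary contraction controls the joint influence of any number of nodes on a future intensity, after a slight smoothing. The bounds do not depend on the size of the network or on the horizon. As a result, the Poisson noise can be assembled from small increments in which only a few nodes at a time need to be independent. Such increments can be enumerated.

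Our contributions are as follows:

- We refine the mean field estimator to any accuracy, at every node and uniformly in time, for Lipschitz dynamics (Theorem 2, the main result).
- We improve the bound for the original estimator, and show that its error floor is real (Theorem 1).
- We make the cost polynomial in the accuracy for bounded analytic dynamics (Theorem 3).
- We show that the same cost for Lipschitz dynamics would have consequences for derandomization (Theorem 4).

Related work is discussed in Appendix A. The proofs are in Appendices C–G.

## 2 Preliminaries

**Model.** Node $n\in\{1,\dots,N\}$ has a latent state $h_n^i\in\mathbb R^D$ at step $i$, and $h^0$ is fixed. The intensities $\lambda$, counts $x$ and messages $u$ evolve by

$$
\lambda_n^i=g_n^i(h_n^i),\quad x_n^i\sim\mathrm{Poi}(\lambda_n^i),\quad u_n^i=\phi_n^i(h_n^i,x_n^i),\quad h_n^{i+1}=\sum_m w^i_{nm}u_m^i. \tag{1}
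$$

The counts at step $i$ are independent given the past. The matrices $W^i=[w^i_{nm}]$ are deterministic and satisfy $|W^i|\le|W|$ entrywise, where $W$ is an influence matrix with $E$ nonzero entries. This covers every plan that deletes or weakens edges.

The networked jump ODE of Song et al. (2024) is a special case: we compose their jump and intensity maps with the ODE flow between jumps. At $i=0$ the maps can be taken constant in $h$, since $h^0$ is fixed.

**Cost and Estimator.** The cost is $J(t)=\sum_{i=0}^t\sum_n\mathbb E[x_n^i]$. The mean field trajectory $(\hat h^i,\hat\lambda^i)$ follows (1) with each count replaced by its intensity, and $\hat J(t)=\sum_{i=0}^t\sum_n\hat\lambda_n^i$. A *pass* is one deterministic run of the recursion over the horizon. Our running times count arithmetic operations, comparisons, and evaluations of $\exp$, $g$ and $\phi$.

**Assumption 1.** There are constants $L_h\ge0$ and $L_x,L_g,L_0>0$ such that, for all $n,i$:

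1. $\|\phi_n^i(h,x)-\phi_n^i(h',x')\|\le L_h\|h-h'\|+L_x|x-x'|$ for real $x,x'\ge0$, in the Euclidean norm;
2. $g_n^i$ is $L_g$-Lipschitz with values in $[0,L_0]$;
3. $G=(L_h+L_xL_g)|W|$ has spectral radius smaller than 1.

We fix $A\ge\|(I-G)^{-1}\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. If $\|G\|_\infty<1$, one can take $A=1/(1-\|G\|_\infty)$.

**The Earlier Bound.** Let $L_\Psi$, $L_\phi$ and $L_\lambda$ be the Lipschitz constants of the flow, jump and intensity in the jump ODE. Song et al. state

$$
|J(t)-\hat J(t)|\le N(t+1)\,\theta\,(\sqrt{L_0}+L_0),\qquad \theta=\frac{L_\lambda L_{\mathcal T}}{1-L_{\mathcal T}}, \tag{2}
$$

where $L_{\mathcal T}<1$ is the Lipschitz constant of one transition. They do not specify the norm. We read $L_{\mathcal T}=L_\Psi L_\phi\|W\|_\infty$, for which their node-by-node recursion is valid.

Both costs lie in $[0,N(t+1)L_0]$, so (2) is nontrivial only if

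$$
\theta<\sqrt{L_0}/(1+\sqrt{L_0}). \tag{3}
$$

In our notation $L_h=L_\phi L_\Psi$, $L_x=L_\phi$ and $L_g=L_\lambda L_\Psi$. Hence $1-\|G\|_\infty=(1-L_{\mathcal T})(1-\theta)$, and Assumption 1 holds whenever (2) is nontrivial.

## 3 Mean Field Estimation for Lipschitz Dynamics

### 3.1 One Pass: The Error Floor

We first examine the original estimator. Let $\mu=\max_{0\le\lambda\le L_0}\mathbb E|\mathrm{Poi}(\lambda)-\lambda|$, so that $\mu\le\sqrt{L_0}$.

**Theorem 1 (Error of One Pass).** *Under Assumption 1,*

$$
|J(t)-\hat J(t)|\le\frac{\mu L_xL_g}{L_h+L_xL_g}\sum_{i=1}^t\sum_{j=1}^i\mathbf 1^{\top}G^j\mathbf 1. \tag{4}
$$

*For every nonzero $W\ge0$, all admissible constants and $t\ge1$, there is a model with $D=1$ and $W^i=W$ such that:*

1. *the ratio of the two sides of (4) tends to 1 as $L_g\to0$;*
2. *if all row sums of $W$ are at least $w>0$, the error is at least $cNt$, where $c>0$ depends only on $w,L_x,L_g,L_0$.*

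Under (3), the right side of (4) is at most $Nt\sqrt{L_0}\,\theta/(1-\theta)$. This is strictly smaller than (2), because $1/(1-\theta)<1+\sqrt{L_0}$. It also grows like $\sqrt{L_0}$ instead of $L_0$. Item 2 shows that going below order $Nt$ requires changing the estimator.

### 3.2 Refinement: Averaging over Fixed Scenarios

To estimate an intensity at time $l$, we follow the mean field trajectory until shortly before $l$. We then average over a fixed list of continuations. Put $L=\max(1,L_0)$, choose an integer $B\ge20A^2L$, and set

$$
k=\lceil\log_2B\rceil,\qquad T=\lceil A\ln B\rceil .
$$

Let $Q$ be the least prime with $Q\ge2k^2B^k$, and $q$ the least prime with $q\ge Q\log_2(2N)$. We identify residues with their least nonnegative representatives.

**Colorings.** Let $P_n$ be the polynomial whose coefficients are the binary digits of $n$. Each pair $(y,z)\in\mathbb F_q\times\mathbb F_q^{*}$ defines a coloring of the nodes,

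$$
\chi(n)=\big(zP_n(y)\bmod q\big)\bmod Q.
$$

**Scenarios.** A scenario consists of one such pair and $TB$ polynomials $\pi_{j,b}$ of degree less than $k$ over $\mathbb F_Q$, indexed by $0\le j<T$ and $1\le b\le B$. We also fix a smooth function $\sigma:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

> **Algorithm 1: Refined estimator at time $l$**
>
> 1. Put $i_0=\max(0,l-T)$.
> 2. For each scenario, run (1) from the state $\hat h^{i_0}$ at time $i_0$ up to time $l$, with counts
> $$x_m^i=\sum_{b=1}^B\sigma\Big(\frac{Q\lambda_m^i}{B}-\pi_{i-i_0,b}(\chi(m))\Big). \tag{5}$$
> 3. Let $\hat\lambda_{n,B}^l$ be the average of $\lambda_n^l$ over all scenarios.

The refined cost is $\hat J_B(t)=\sum_{l=0}^t\sum_n\hat\lambda_{n,B}^l$. With $T=0$ the algorithm would return the original estimator.

**Theorem 2 (Error of the Refined Estimator).** *Under Assumption 1, for every integer $B\ge20A^2L$, every node $n$ and every time $l$,*

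$$
\big|\mathbb E[x_n^l]-\hat\lambda_{n,B}^l\big|\le\frac{103\,A^3L^2\sqrt D}{B}.
$$

*In particular,*

$$
|J(t)-\hat J_B(t)|\le N(t+1)\cdot\frac{103\,A^3L^2\sqrt D}{B}. \tag{6}
$$

*All these estimates together take at most $2^{O(AB\log^4B)}\log^2(2N)$ passes, with an absolute implied constant.*

**Use in Planning.** The scenarios depend only on $N$, $A$ and $B$. Thus one list gives (6) for all admissible networks, maps and plans at once, with no failure probability. A plan that minimizes $\hat J_B$ over any family is optimal in that family up to twice the right side of (6). The bound at each node and time also covers discounted costs. Like $\hat J$, the function $\hat J_B$ is differentiable in the weights whenever $\phi$ and $g$ are differentiable.

## 4 Making High Accuracy Affordable: Analytic Dynamics

The number of scenarios in Algorithm 1 is exponential in $B$. For analytic maps, we can instead discard most trajectories after every step.

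**Theorem 3 (Polynomial Cost).** *Let Assumption 1 hold. Let $\mathcal H,\mathcal U\subset\mathbb R^D$ be convex sets with nonempty interior, where $\mathcal U$ is bounded and contains 0. Suppose that, for all $n,i$:*

1. *$h_n^0\in\mathcal H$, $\phi_n^i(\mathcal H\times\mathbb N)\subset\mathcal U$, and $W^i\mathcal U^N\subset\mathcal H^N$;*
2. *for all $j\ge2$ and $x\in\mathbb N$, the $j$-th derivatives of $g_n^i$ and $\phi_n^i(\cdot,x)$ have norm at most $C_0^j\,j!$ on $\mathcal H$.*

*Then for every $\varepsilon\in(0,1/2)$, a deterministic algorithm computes $\tilde J(t)$ with*

$$
|J(t)-\tilde J(t)|\le\varepsilon N(t+1)
$$

*in time $(\varepsilon^{-1}\log 2N)^{C}(N+E)(t+1)$. The constant $C$ depends only on $A,D,C_0$, the radius of $\mathcal U$, and the constants in Assumption 1.*

For this theorem, the bounds of Assumption 1 are needed only on $\mathcal H$. Item 2 is the bound that Cauchy's estimates give for a GRU cell on a compact set, uniformly in the count. Taking $\varepsilon=\delta/(N(t+1))$ computes the *total* cost within $\delta$, in time polynomial in $N$, $t$ and $1/\delta$.

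**Branching and Thinning.** The algorithm keeps $M=\varepsilon^{-O(1)}$ states, a number independent of $N$ and $t$. At each step it branches every state over a short list of count vectors. It then selects $M$ of the outcomes greedily, using a kernel built from $G$. Appendix F gives the details.

## 5 Limits of Deterministic Estimation

Our last result concerns the cost of Theorem 2 and its dependence on $A$. Consider models with $D=1$, $\phi(h,x)=x$, $L_0=L_g=1$, piecewise linear intensities, $W^i=W\ge0$, and rational data. Here time is measured on a Turing machine, with $t$ written in unary.

**Theorem 4 (Derandomization Barrier).**

1. *Suppose a deterministic algorithm achieves error $\varepsilon N(t+1)$ whenever $\|W\|_\infty\le1/2$, in time $\mathrm{poly}(\text{input size})\cdot\tau(1/\varepsilon)$ with $\tau$ nondecreasing. Then the fraction of satisfying assignments of a Boolean formula of size $n$ can be approximated within $1/10$ in deterministic time $n^{O(1)}\tau(n^{O(1)})$.*
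2. *Fix $a>1$. Suppose a deterministic polynomial-time algorithm achieves error $N(t+1)/100$ whenever $W$ has spectral radius 0 and $\|W\|_\infty\le a$. Then $\mathrm P=\mathrm{BPP}$.*

Theorem 2 has $\tau(y)=2^{y\,\mathrm{polylog}\,y}$. Improving this to $2^{y^{o(1)}}$ would give a subexponential deterministic algorithm for the formula problem, and we know of none. Item 2 shows what it would take to obtain guarantees that depend on the spectral radius alone, in place of $A$.

## 6 Conclusions

One mean field pass can have a constant error per node and step, and this can happen on sparse and dense networks alike. Under the same stability condition, a fixed list of scenarios reduces the error to any prescribed level. At fixed accuracy the cost stays nearly linear in the network size, and for bounded analytic dynamics it is also polynomial in the accuracy.

## A Related Work

**Mean Field Error Bounds.** Apart from Song et al. (2024), the closest model is that of Khabou et al. (2026). They prove a time-uniform rate $N^{-1/2}$ for Poisson autoregressions on stochastic block models with weights of order $1/N$. For finite-state processes on general networks, Keliger & Ráth (2024) bound the finite-time error by the largest pairwise influence, and give lower bounds.

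Corrections in powers of $1/N$ appear in Allmeier & Gast (2022), Bernou & Duerinckx (2024) and Ying (2026). Kearns & Saul (1998) exploit weak weights in belief networks. In these results the small parameter is a property of the system. In Theorems 2 and 3 the user chooses it.

**Deterministic Approximate Counting.** Correlation decay gives arbitrary accuracy for spin systems of bounded degree (Weitz, 2006). Yin & Zhang (2026) go beyond bounded degree by a deterministic compression procedure, and their work is the closest in spirit to Theorem 3. These papers treat Gibbs measures with finitely many spins. Our model has continuous latent states, and in Theorem 2 its maps are arbitrary Lipschitz functions.

**Pseudorandomness and Cubature.** Several of our tools are borrowed.

- Combining independent blocks of bounded independence, and replacing them one at a time, follows Meka & Zuckerman (2013) and Kane (2011).
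- The coloring combines polynomial fingerprints with the hash of Fredman et al. (1984).
- Lemma 4 is the construction of Even et al. (1998), and Lemma 5 uses the change of variable of Barvinok (2016).
- Alternating branching with reduction appears in Litterer & Lyons (2012) and Lacoste-Julien et al. (2015). The greedy rule is kernel herding (Chen et al., 2010).
- Recursively defined kernels that dominate neural networks appear in Zhang et al. (2016).

What makes these tools apply to (1), uniformly in $N$ and $t$, is Proposition 1. Its proof uses Cauchy's method of majorants.

## B Limitations

The results are theoretical, and we report no experiments. The constants are large. If one only needs a randomized estimate for a single plan, Monte Carlo is much cheaper. We treat plans fixed in advance and do not cover feedback policies. We make no claim about the accuracy of gradients. Assumption 1 ignores cancellations between signed weights. Theorem 4 is a reduction and does not give an unconditional lower bound.

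## C Technical Details of the One-Pass Bound

**Normalization.** Put $\kappa=L_h+L_xL_g$, and replace $h,u,W^i$ by $L_gh$, $(L_g/\kappa)u$, $\kappa W^i$. Intensities, counts and $G$ do not change. In all proofs of upper bounds we may therefore assume

$$
L_g=1,\qquad L_h+L_x=1,\qquad |W^i|\le G.
$$

Let $v=(I-G)^{-1}\mathbf 1$. Vector inequalities are entrywise. Since $Gv=v-\mathbf 1$,

$$
\mathbf 1\le v\le A\mathbf 1,\qquad Gv\le e^{-1/A}v,\qquad \sum_{j\ge k}G^j\mathbf 1=G^kv\le Ae^{-k/A}\mathbf 1\quad(k\ge0). \tag{7}
$$

*Proof of Theorem 1.* Let $e_n^i=\mathbb E\|h_n^i-\hat h_n^i\|$. Then $\mathbb E|x_n^i-\hat\lambda_n^i|\le\mu+e_n^i$. The true and mean field messages therefore differ in mean norm by at most $e_n^i+L_x\mu$. Hence $e^{i+1}\le G(e^i+L_x\mu\mathbf 1)$, and

$$
e^i\le L_x\mu\sum_{j=1}^iG^j\mathbf 1\le A\sqrt{L_0}\,\mathbf 1. \tag{8}
$$

As $|\mathbb Ex_n^i-\hat\lambda_n^i|\le e_n^i$, summing gives (4).

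For the lower bounds we use the original units. Let $\lambda_*>0$ attain $\mu$, and take

$$
h^0=0,\qquad \phi(h,x)=L_hh+L_x|x-\lambda_*|,\qquad g(h)=(\lambda_*-L_gh_+)_+ .
$$

Then $\hat h^i=0$ and $h^i\ge0$, so $\hat J(t)-J(t)=\sum_{i,n}\mathbb E\min(\lambda_*,L_gh_n^i)$.

Generate each count from its own unit-rate Poisson process. As $L_g\to0$, induction on $i$ shows that $h^i$ converges almost surely to the state driven by independent $\mathrm{Poi}(\lambda_*)$ counts. That state has mean $\mu L_x\sum_{j=1}^iL_h^{j-1}W^j\mathbf 1$. Dividing by $L_g$ and applying Fatou's lemma proves item 1.

For item 2, let $i\ge1$. Then $h_n^i$ is at least a convex combination of the numbers $wL_x|x_m^{i-1}-\lambda_*|$. Each count is zero with probability at least $e^{-L_0}$. By concavity,

$$
\mathbb E\min(\lambda_*,L_gh_n^i)\ge e^{-L_0}\lambda_*\min(1,wL_xL_g). \qquad\square
$$

## D Technical Details of Higher-Order Influences

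We use the following notation.

- Let $V$ be a smooth function of $N$ vector arguments and let $\alpha\in\mathbb N^N$. Differentiate $\alpha_n$ times in the $n$-th argument, along unit vectors. The supremum of the norm of the result, over points and directions, is $\|\nabla^\alpha V\|$.
- For a power series $\mathcal M(r)=\sum_{\alpha\ne0}\omega_\alpha r^\alpha$, we write $V\prec\mathcal M$ if $\|\nabla^\alpha V\|\le\alpha!\,\omega_\alpha$ for all $\alpha\ne0$.
- For $0<s\le1$, let $\Gamma(r)=r/(1-r/s)$ and $\Theta(r)=\Gamma(r)e^{2\Gamma(r)}$. We apply $\Theta$ to vectors coordinatewise.
- A normalized model is *$s$-regular* if $g_n^i\prec\Gamma$ and $\phi_n^i(\cdot,x)\prec L_h\Gamma$ for all $n,i$ and $x\in\mathbb N$.
- $\mathsf K^iV(h)=\mathbb E[V(u^i)\mid h^i=h]$.

The Faà di Bruno formula has nonnegative coefficients. It gives the usual composition rule: if $V\prec\mathcal M$ and $\psi_n\prec\mathcal G_n$, then $V(\psi_1,\dots,\psi_N)\prec\mathcal M(\mathcal G_1,\dots,\mathcal G_N)$.

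The first lemma says that a Poisson step obeys the same rule. Since $\Theta'(0)=1$, nothing is lost at first order.

**Lemma 1.** *In an $s$-regular model, $V\prec\mathcal M$ implies $\mathsf K^iV\prec\mathcal M\circ\Theta$.*

*Proof.* First consider one node and a function $f\prec\mathcal B=\sum_{j\ge1}\beta_jr^j$. Put $F(h,\lambda)=\mathbb Ef(\phi(h,X))$ with $X\sim\mathrm{Poi}(\lambda)$. If $\Delta$ is the forward difference in the count, then

$$
\nabla_h^a\partial_\lambda^bF=\mathbb E\big[\Delta^b\nabla_h^a(f\circ\phi)(h,X)\big].
$$

Termwise differentiation is valid because $f\circ\phi$ grows at most linearly in the count and its $h$-derivatives are bounded.

For $a\ge1$, the norm of this expression is at most $2^ba!$ times the coefficient of $r^a$ in $\mathcal B(L_h\Gamma(r))$. For $a=0$ and $b\ge1$ it is at most $2^{b-1}\beta_1L_x$, because $|\Delta(f\circ\phi)|\le\beta_1L_x$. With variables $(r,\ell)$ for $(h,\lambda)$, this gives

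$$
F\prec e^{2\ell}\mathcal B(L_h\Gamma(r))+\beta_1L_x\,\ell e^{2\ell}.
$$

Substitute $\lambda=g(h)$ and use $L_h+L_x=1$:

$$
\mathsf Kf\prec\beta_1\Gamma e^{2\Gamma}+\sum_{j\ge2}\beta_jL_h^j\,\Gamma^je^{2\Gamma}.
$$

Coefficient by coefficient, the right side is at most $\mathcal B(\Theta)$.

For $N$ nodes, conditional independence makes $\mathsf K^i$ a product of one-node operators. The operator at node $n$ commutes with derivatives in the other arguments. Apply the one-node result to each such derivative of $V$. For terms with no derivative at $n$, use $|\mathsf Kf|\le\sup|f|$. The effect on the majorant is to replace $r_n$ by $\Theta(r_n)$. Repeating this for every $n$ proves the lemma. $\square$

Define $\mathcal S(r)=\Theta(Gr)$, and let $\mathcal M_{n,j}$ be the $n$-th coordinate of its $j$-fold iterate. For $i<l$, let $V_{n,l}^i(u)=\mathbb E[\lambda_n^l\mid u^i=u]$. This function is defined for every $u$ by restarting (1).

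**Proposition 1.** *In an $s$-regular model, $V_{n,l}^i\prec\mathcal M_{n,l-i}$. The linear part of $\mathcal M_{n,j}$ is $(G^jr)_n$. With $r_0=s/(10A^2)$,*

$$
\sum_{j\ge1}\mathcal M_{n,j}(r_0\mathbf 1)\le s. \tag{9}
$$

*Proof.* We have $V_{n,l}^{l-1}(u)=g_n^l((W^{l-1}u)_n)$ and $V_{n,l}^{i-1}(u)=(\mathsf K^iV_{n,l}^i)(W^{i-1}u)$. Since $\Theta$ dominates $\Gamma$ coefficientwise, the first claim follows from Lemma 1 by induction. The second follows from $\Theta'(0)=1$.

For $0\le y\le s/(10A)$, we have $\Gamma(y)\le1/(9A)$ and $(1-y/s)^{-1}\le e^{1/(9A)}$. Thus $\Theta(y)\le e^{1/(3A)}y$.

Now let $0\le r\le cv$ with $c\le r_0$. By (7), the entries of $Gr$ lie in the range just considered, so $\mathcal S(r)\le ce^{-2/(3A)}v$. Iterating from $r_0\mathbf 1\le r_0v$ gives $\mathcal M_{n,j}(r_0\mathbf 1)\le r_0Ae^{-2j/(3A)}$. The sum over $j\ge1$ is at most $3r_0A^2/2\le s$. $\square$

## E Technical Details of the Refined Estimator

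We compare both the true process and the scenarios with a smoothed model. That model is used only in the proof.

**Lemma 2.** *Let $Z$ be a standard Gaussian vector in $\mathbb R^D$. Put $\tilde g(h)=\mathbb Eg(h+sZ)$ and $\tilde\phi(h,x)=\mathbb E\phi(h+sZ,x)$. The resulting model satisfies Assumption 1 with the same constants and is $s$-regular. Moreover, $|\tilde g-g|\le s\sqrt D$ and $\|\tilde\phi-\phi\|\le L_hs\sqrt D$.*

*Proof.* Averaging preserves the Lipschitz bounds and the range of $g$. The last claims follow from $\mathbb E\|Z\|\le\sqrt D$.

In a derivative of order $j$, put one derivative on the Lipschitz map and the other $j-1$ on the Gaussian density. This produces $s^{1-j}$ times a Hermite polynomial in $Z$. Its second moment is the permanent of the Gram matrix of $j-1$ unit vectors, so it is at most $(j-1)!$. Hence $\|\nabla^j\tilde g\|\le s^{1-j}\sqrt{(j-1)!}\le s^{1-j}j!$. The same bound holds for $\tilde\phi$ with a factor $L_h$. $\square$

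For a set $S$ of nodes, write $\xi^S=\prod_{m\in S}\xi_m$. Let $\Delta_S$ be the product of the forward differences in the coordinates of $S$.

**Lemma 3.** *Let $F:\mathbb N^N\to\mathbb R$ satisfy $|\Delta_SF|\le\omega_S$ for all $S\ne\emptyset$. Let $\zeta$ have independent Bernoulli coordinates with means at most $p$. Let $\xi$ be a random vector in $\{0,1\}^N$ with $|\mathbb E\xi^S-\mathbb E\zeta^S|\le\delta_S$ for $1\le|S|\le k$. Then, for every $x$,*

$$
|\mathbb EF(x+\xi)-\mathbb EF(x+\zeta)|\le\sum_{1\le|S|\le k}\omega_S(\delta_S+2p^k).
$$

*Proof.* Translation by $\xi$ is the operator $\prod_m(1+\xi_m\Delta_m)$. Expand the product, and group the sets of size at least $k$ by their $k$ smallest elements. We obtain

$$
\sum_{|S|<k}\xi^S\Delta_S+\sum_{|S|=k}\xi^S\Delta_S\prod_{m>\max S}(1+\xi_m\Delta_m).
$$

The last product is again a translation. Therefore

$$
\Big|F(x+\xi)-\sum_{|S|<k}\xi^S\Delta_SF(x)\Big|\le\sum_{|S|=k}\omega_S\xi^S.
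$$

The same holds for $\zeta$. Take expectations and subtract, using $\mathbb E\zeta^S\le p^k$ and $\mathbb E\xi^S\le p^k+\delta_S$ for $|S|=k$. $\square$

*Proof of Theorem 2.* Apply Lemma 2 with $s=20A^2L/B\le1$, so that $r_0=2L/B<1$. Fix $n$ and $l$. Let $V^i$ be the function $V_{n,l}^i$ of the smoothed model, and let $\tilde{\mathsf K}^i$ be its Poisson step. Put

$$
U^l(h)=\tilde g_n^l(h_n),\qquad U^i=\tilde{\mathsf K}^iV^i\quad(i<l).
$$

Then $V^i(u)=U^{i+1}(W^iu)$. By Lemma 1 and Proposition 1, both $U^i$ and $V^i$ are $(G^{l-i})_{nm}$-Lipschitz in their $m$-th argument. Write $\rho_j=(G^j\mathbf 1)_n$. By (7), $\sum_{j\ge0}\rho_j\le A$ and $\rho_T\le A/B$.

**Step 1: The true process.** Two Poisson variables can be coupled so that their mean distance equals the difference of their means. Under this coupling, the original and smoothed messages from a given state differ in mean norm by at most $(L_h+L_x)s\sqrt D$. Thus

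$$
|\mathsf K^iV^i-U^i|\le\rho_{l-i}\,s\sqrt D. \tag{10}
$$

Telescope $\mathbb EU^i(h^i)$ from $i_0$ to $l$, and include the final difference $g_n^l-\tilde g_n^l$. This gives $|\mathbb E\lambda_n^l-\mathbb EU^{i_0}(h^{i_0})|\le As\sqrt D$.

If $i_0=0$, then $h^{i_0}=\hat h^{i_0}$. Otherwise $l-i_0=T$, and by (8) replacing $h^{i_0}$ with $\hat h^{i_0}$ costs at most $\rho_TA\sqrt L$. In both cases

$$
|\mathbb E\lambda_n^l-U^{i_0}(\hat h^{i_0})|\le As\sqrt D+A^2\sqrt L/B. \tag{11}
$$

**Step 2: Collisions.** Choose the scenario uniformly at random. For $m\ne m'$, the nonzero polynomial $P_m-P_{m'}$ has at most $\log_2N$ roots in $\mathbb F_q$. So $y$ is a root with probability at most $1/Q$.

If $y$ is not a root, then $\chi(m)=\chi(m')$ forces $z(P_m(y)-P_{m'}(y))\equiv jQ\pmod q$ for some integer $j$ with $0<|j|\le(q-1)/Q$. This has probability at most $2/Q$. Define

$$
\delta_S(\chi)=k/Q+\mathbb 1\{\chi\text{ is not injective on }S\}.
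$$

For $|S|\le k$, we get

$$
\mathbb E\,\delta_S(\chi)\le\frac kQ+\binom k2\frac3Q\le\frac{2k^2}{Q}\le(L/B)^k. \tag{12}
$$

**Step 3: One step of a scenario.** Fix $\chi$, a time $i$ with $i_0\le i<l$, and a state $h$ with intensities $\lambda_m=g_m^i(h_m)$. Put

$$
F(x)=V^i\big((\phi_m^i(h_m,x_m))_m\big).
$$

Let $\omega_S$ be the coefficient of $\prod_{m\in S}r_m$ in $\mathcal M_{n,l-i}$. Raising one count by 1 moves the corresponding message by at most $L_x\le1$. Integrating the mixed derivative of $V^i$ along these moves gives $|\Delta_SF|\le\omega_S$. Also, the Lipschitz constants of $F$ in its real coordinates sum to at most $\rho_{l-i}$.

We pass from the counts (5) to Poisson counts in three stages.

(a) Replace the $b$-th summand of (5) by $\xi_m^b=\mathbb 1\{\pi_{i-i_0,b}(\chi(m))<Q\lambda_m/B\}$. The two differ for at most one of the $Q$ equally likely values of the polynomial. So $\mathbb EF$ changes by at most $\rho_{l-i}B/Q\le\rho_{l-i}/B$.

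(b) Replace the independent vectors $\xi^1,\dots,\xi^B$, one at a time, by vectors of independent $\mathrm{Ber}(\lambda_m/B)$ variables. Each $\xi_m^b$ has mean within $1/Q$ of $\lambda_m/B$. A random polynomial of degree less than $k$ takes independent values at any $k$ distinct points. Hence Lemma 3 applies with $\delta_S=\delta_S(\chi)$ and $p=L/B$, conditionally on the other $B-1$ vectors.

(c) Replace each $\mathrm{Ber}(p')$ variable by a $\mathrm{Poi}(p')$ variable. Their quantile coupling has mean distance $2(e^{-p'}-1+p')\le p'^2$. So $\mathbb EF$ changes by at most $\rho_{l-i}L^2/B$.

After (c), the counts are independent $\mathrm{Poi}(\lambda_m)$ variables and $\mathbb EF=\mathsf K^iV^i(h)$. Together with (10), this shows that the counts (5) satisfy

$$
|\mathbb EF(x^i)-U^i(h)|\le\rho_{l-i}\Big(s\sqrt D+\frac{1+L^2}B\Big)+B\sum_{1\le|S|\le k}\omega_S\Big(\delta_S(\chi)+2(L/B)^k\Big). \tag{13}
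$$

**Step 4: Summation.** The right side of (13) does not depend on $h$. Given $\chi$, the state of the scenario at time $i$ is independent of the polynomials used at that time. We can therefore telescope (13) conditionally on $\chi$, and then average over $\chi$.

By (12), the last term of (13) has mean at most

$$
3B(L/B)^kr_0^{-k}\,\mathcal M_{n,l-i}(r_0\mathbf 1)=3B2^{-k}\mathcal M_{n,l-i}(r_0\mathbf 1)\le3\mathcal M_{n,l-i}(r_0\mathbf 1).
$$

Sum over $i$ with (9), and include the final difference $g_n^l-\tilde g_n^l$:

$$
|\hat\lambda_{n,B}^l-U^{i_0}(\hat h^{i_0})|\le As\sqrt D+A(1+L^2)/B+3s.
$$

Adding (11), and using $\mathbb Ex_n^l=\mathbb E\lambda_n^l$, bounds the error by

$$
\frac{40A^3L\sqrt D+60A^2L+A^2\sqrt L+A(1+L^2)}B\le\frac{103A^3L^2\sqrt D}B.
$$

There are $q(q-1)Q^{kBT}$ scenarios. Each costs at most $T$ passes over all target times. By Bertrand's postulate, $\log Q=O(\log^2B)$ and $q=O(Q\log2N)$. This gives the stated number of passes. $\square$

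## F Technical Details of Branching and Thinning

In this appendix, suprema over states and messages are taken on $\mathcal H$ and $\mathcal U$. Appendix D applies unchanged, because these sets are convex and invariant. The derivative bounds of Theorem 3 make the normalized model $s$-regular for some $s$ depending only on the listed constants. Let $R\ge1$ bound the norms in $\mathcal U$. The constants $C,c>0$ depend only on the same list, and $k\ge1$ is now a free parameter.

We use the following theorem of Naor & Naor (1993) and Alon et al. (1992). For all $n,K,\eta$ there is a list of $(2^K\eta^{-1}\log2n)^{O(1)}$ strings in $\{0,1\}^n$ in which every pattern on $j\le K$ positions has frequency within $\eta$ of $2^{-j}$. The time to construct it is $n$ times a bound of the same form.

**Lemma 4.** *For $0<\delta<1$, there is a list of $(2^k\delta^{-1}\log2N)^C$ points $Y\in[0,1)^N$ with the following property. Let $\lambda\in[0,L_0]^N$, let $Y$ be uniform on the list, and let $x_m$ be the $\mathrm{Poi}(\lambda_m)$ quantile at $Y_m$. Then any $k$ or fewer of the $x_m$ are within total variation $\delta$ of independent Poisson variables. The time to construct the list is $N$ times a bound of the same form.*

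*Proof.* Use the cited list with $n=NK$, giving $K$ binary digits to each $Y_m$. Consider an event $\{Y_m<a_m\text{ for all }m\in S\}$ with $|S|\le k$. For each $m\in S$ in turn, read digits of $Y_m$ until one differs from the corresponding digit of $a_m$. Stop after $K$ digits in total.

With uniform digits, the event remains undecided with probability at most $\Pr(\mathrm{Bin}(K,1/2)<k)\le2^k(3/4)^K$. The decision tree has at most $2^K$ leaves. Hence the probability of the event differs from its value under the uniform law by at most $2^k(3/4)^K+2^K\eta$. By inclusion–exclusion, every half-open box in these coordinates has error at most

$$
\delta'=2^k\big(2^k(3/4)^K+2^K\eta\big).
$$

Each value of $(x_m)_{m\in S}$ corresponds to such a box. At most $2^{K'+k}$ values have sum at most $K'$. The others have total Poisson probability at most $e^{kL_0}2^{-K'}$. The total variation is thus at most $2^{K'+k}\delta'+e^{kL_0}2^{-K'}$. To make this at most $\delta$, choose $K'$, then $K$, then $\log(1/\eta)$, each at most $C(k+\log(1/\delta))$. $\square$

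**The Kernel.** Let $\mathcal M=\sum_{j=1}^k\sum_n\mathcal M_{n,j}=\sum_\alpha\omega_\alpha r^\alpha$. By (9), $\mathcal M(r_0\mathbf 1)\le N$. Write $u^{\otimes\alpha}=\bigotimes_nu_n^{\otimes\alpha_n}$, and define a feature vector for $u\in\mathcal U^N$:

$$
\Phi(u)=\big(\sqrt{\omega_\alpha}\,u^{\otimes\alpha}\big)_{1\le|\alpha|\le k},\qquad \|\Phi(u)\|^2\le\sum_{1\le|\alpha|\le k}\omega_\alpha R^{2|\alpha|}\le N(R^2/r_0)^k=:H^2. \tag{14}
$$

We never store $\Phi$. Its inner products are

$$
\langle\Phi(u),\Phi(u')\rangle=\sum_{1\le|\alpha|\le k}\omega_\alpha\prod_n\langle u_n,u_n'\rangle^{\alpha_n}.
$$

To evaluate one, put $r_n=z\langle u_n,u_n'\rangle$ and iterate $\mathcal S$ for $k$ steps modulo $z^{k+1}$. Then add the coefficients of all coordinates of all $k$ iterates. This takes $k^{O(1)}(N+E)$ operations.

**Lemma 5.** *If $V\prec\mathcal M$, there is a vector $\Lambda$ with $\|\Lambda\|^2\le N(D/r_0)^k$ such that*

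$$
|V(u)-V(0)-\langle\Lambda,\Phi(u)\rangle|\le CNe^{-ck}\qquad\text{for all }u\in\mathcal U^N.
$$

*Proof.* Let $f(z)=V(zu)-V(0)$ for $z\in[0,1]$, and let $\eta=r_0/R$. Then

$$
\sum_{j\ge1}\frac{\eta^j}{j!}\sup_{[0,1]}|f^{(j)}|\le\mathcal M(r_0\mathbf 1)\le N.
$$

So $f$ extends holomorphically to the open $\eta$-neighborhood of $[0,1]$, where $|f|\le N(1+1/\eta)$.

Put $b=2/\eta$ and

$$
\psi(w)=-\frac1b\log\big(1-(1-e^{-b})w\big),\qquad \beta=\frac{1-e^{-b-1}}{1-e^{-b}}>1.
$$

The Taylor coefficients of $\psi$ are nonnegative, $\psi(0)=0$, and $\psi(1)=1$. For $|w|\le\beta$, we have $-\ln2/b\le\operatorname{Re}\psi\le1+1/b$ and $|\operatorname{Im}\psi|\le\pi/(2b)$. Hence $\psi(w)$ lies in the neighborhood above.

By Cauchy's estimates, the degree-$k$ Taylor polynomial of $f\circ\psi$, evaluated at 1, is within $N(1+1/\eta)\beta^{-k}/(\beta-1)$ of $f(1)$. Its value is $\sum_{j=1}^kc_jf^{(j)}(0)/j!$, where $c_j\in[0,1]$ is the sum of the coefficients of $\psi^j$ up to degree $k$. This equals $\langle\Lambda,\Phi(u)\rangle$ for

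$$
\Lambda_\alpha=\frac{c_{|\alpha|}\nabla^\alpha V(0)}{\alpha!\sqrt{\omega_\alpha}},
$$

with $\Lambda_\alpha=0$ when $\omega_\alpha=0$. This tensor has $D^{|\alpha|}$ entries, each at most $\sqrt{\omega_\alpha}$ in absolute value. Summing over $\alpha$ bounds $\|\Lambda\|^2$. $\square$

*Proof of Theorem 3.* Let $M=\lceil(2R\sqrt D/r_0)^{2k}\rceil$, and take the list of Lemma 4 with $\delta=M^{-1/2}$. Start with $M$ copies of $h^0$. At each step $i<t$, do the following.

1. **Branch.** Pair every retained state with every point of the list, and compute the messages from the Poisson quantiles. Let $\bar\Phi$ be the mean of $\Phi$ over these candidates.
2. **Thin.** For $j=1,\dots,M$, choose a candidate $u^{(j)}$ that minimizes $\|\sum_{j'\le j}(\Phi(u^{(j')})-\bar\Phi)\|$. Repetitions are allowed.
3. **Advance.** Retain the states $W^iu^{(j)}$.

Let $I_i$ be the average total intensity of the states retained at time $i$. We output $\tilde J(t)=\sum_{i=0}^tI_i$. Thinning needs only inner products of features.

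Let $\nu^i$ be the exact law of $u^i$ when $h^i$ is uniform on the retained states. Let $\hat\nu^i$ be the empirical law of the chosen messages. We write $\nu f$ for $\int f\,d\nu$.

Each block of $\Phi$ depends on at most $k$ nodes. So Lemma 4 and (14) give $\|\nu^i\Phi-\bar\Phi\|\le2\delta H$. During thinning, a uniformly random candidate would increase the squared norm by at most $H^2$ in expectation, since the cross term vanishes. The greedy choice does at least as well, so $\|\hat\nu^i\Phi-\bar\Phi\|\le H/\sqrt M$. Therefore

$$
\|\nu^i\Phi-\hat\nu^i\Phi\|\le3H/\sqrt M. \tag{15}
$$

Let $\bar V^i=\sum_{l=i+1}^t\sum_nV_{n,l}^i$, with $\bar V^t=0$. The Markov property gives $J(t)=I_0+\nu^0\bar V^0$ and $\hat\nu^i\bar V^i=I_{i+1}+\nu^{i+1}\bar V^{i+1}$. Hence

$$
J(t)-\tilde J(t)=\sum_{i<t}\big(\nu^i\bar V^i-\hat\nu^i\bar V^i\big).
$$

By Proposition 1 and (7), the terms of $\bar V^i$ with $l>i+k$ have total oscillation at most $2RNAe^{-k/A}$. The sum of the other terms is $\prec\mathcal M$. Lemma 5 and (15) now give

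$$
|\nu^i\bar V^i-\hat\nu^i\bar V^i|\le CNe^{-ck}+\frac{3N(R\sqrt D/r_0)^k}{\sqrt M}\le CNe^{-ck}+3N2^{-k}.
$$

This is at most $\varepsilon N$ for some $k=O(\log(1/\varepsilon))$. Each step then has $(\varepsilon^{-1}\log2N)^{O(1)}$ candidates. Computing all their inner products and thinning them takes the stated time. $\square$

## G Technical Details of the Reduction

*Proof of Theorem 4.* Consider a layered circuit of size $S$ and depth $d$. Each gate is a symmetric function of two gates of the previous layer, which may coincide. This includes AND, OR, NOT and copying. Let $p$ be the acceptance probability on uniform inputs. We simulate the circuit by an acyclic network with row sums at most $a$, where $a\in[1/2,2]$ is rational.

**Gates.** Each gate is represented by $K$ nodes. In layer $j$, a gate with value $b\in\{0,1\}$ is encoded by giving all its nodes intensity $b\delta_j$.

For each input, create a source node with constant rational intensity within $1/(100S)$ of $\ln2$. The indicators that the sources fire are then within total variation $1/100$ of uniform bits. A node in layer 0 reads its source with weight $a$ and has $g(h)=\min(h_+,1/2)$. Thus $\delta_0=1/2$.

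A node in layer $j\ge1$ gives weight $a/(2K)$ to each node of each of its two input gates. The weights add if the gates coincide. If the inputs encode $b$ and $b'$, the state of the node has conditional mean $a\delta_{j-1}(b+b')/2$.

Set $\delta_j=a\delta_{j-1}/4$. Within distance $a\delta_{j-1}/8$ of each of the three possible means, let $g$ equal $\delta_j$ times the correct output. Interpolate linearly in between, and extend by constants. The gaps have length $\delta_j$, so $g$ is 1-Lipschitz.

By the Poisson Chernoff bound, a node with correct inputs fails with probability at most $2\exp(-cK\delta_{j-1}^2)$. Choose $K$ polynomial in $S$ and $1/\min_j\delta_j$, so that a computation started at any given time fails with probability at most $1/100$.

**Reading the Output.** At every time $i\ge d+1$, the mean intensity of an output node is within $0.02\,\delta_d$ of $p\delta_d$. Add copies of an output node, and increase $t$, until all other node–time pairs form a fraction at most $\delta_d/100$ of the total. Then

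$$
\Big|\frac{J(t)}{N(t+1)\delta_d}-p\Big|\le0.03.
$$

Both $N$ and $t$ are polynomial in $S$ and $1/\min_j\delta_j$. An estimate with $\varepsilon=\delta_d/50$ determines $p$ within $1/10$.

**Item 1.** Every formula of size $n$ can be converted in polynomial time to an equivalent formula of depth $O(\log n)$ (Spira, 1971). Taking $a=1/2$ gives $1/\delta_d=2\cdot8^d=n^{O(1)}$, which proves the claim.

**Item 2.** Decreasing $a$ if necessary, assume it is rational and lies in $(1,2]$. A copying gate at amplitude $\delta$ has only the two means $0$ and $a\delta$. With flat regions of radius $(a-1)\delta/4$, it can output amplitude $\min\{1/2,(a+1)\delta/2\}$. The Chernoff constant now depends on $a$.

A constant number of copying layers after each original layer thus restores the amplitude to $1/2$. Every circuit is then simulated at polynomial size with $\varepsilon=1/100$. The network is acyclic, so $W$ has spectral radius 0. Approximating the acceptance probability of all circuits within $1/10$ in deterministic polynomial time gives $\mathrm P=\mathrm{BPP}$. $\square$
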